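\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\pref}{p_{\mathrm{ref}}}
\newcommand{\Lref}{L_{\mathrm{ref}}}
\newcommand{\pcrit}{p_{\mathrm{crit}}}

\title[Global Convergence of GRPO with Verifiable Rewards]{GRPO with Verifiable Rewards:\\ Clipped Dynamics, Global Convergence, and the One Percent Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
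Under binary rewards, Group Relative Policy Optimization (GRPO) with a KL penalty to a reference model induces a recursion for the \emph{probability of success (PoS)}. Mroueh \cite{M} derived it without clipping and for infinite groups, showed that its fixed points exceed the reference PoS, and proved local convergence. We derive the recursion with clipping, for every group size, and for any mixture of KL penalties to the reference and to the previous policy that gives the reference positive weight. We then determine exactly when it converges: all orbits converge if and only if the slope at the smallest fixed point is at least $-1$. This yields a sharp threshold. With the penalty on the reference alone, GRPO started at the reference converges to an amplified PoS for all hyperparameters if and only if the reference PoS is at least $1/(1+(3+2\sqrt2)e^{2\sqrt2})\approx1.004\%$. When the fixed point is unstable, no clipping range stabilizes it, and tight clipping makes the iteration chaotic. For unclipped GRPO with infinite groups, the same threshold guarantees convergence for every bounded reward.
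\end{abstract}

\maketitle

\section{Introduction}

Reinforcement learning improves a language model by scoring its own samples and shifting probability toward the better ones. Proximal Policy Optimization (PPO) \cite{PPO} does so in rounds. Each round reweights samples of the previous policy by a likelihood ratio, which is clipped to remove the incentive for large moves. Group Relative Policy Optimization (GRPO) \cite{GRPO} keeps this clipped objective and a KL penalty to a reference model. It obtains advantages by standardizing the rewards within a group of responses to one prompt. Together with verifiable (binary) rewards, it is a standard way to train reasoning models \cite{R1}.

Our starting point is the analysis of Mroueh \cite{M}, in which each round is solved exactly over all policies. After removing the clipping and replacing group statistics by population statistics, he shows that the probability of success (PoS) follows a recursion $p_n=h(p_{n-1})$ whose fixed points all exceed the reference PoS $\pref$ \cite[Theorems 2 and 3]{M}. This describes the outcome of training when the iterates converge. Convergence is proved there when $|h'(p^*)|<1$ and $\pref$ lies in an unspecified neighborhood of the fixed point $p^*$ \cite[Theorem 6]{M}, and a numerical example shows that it can fail. The clipped iteration is left unsolved, as is global stability when KL penalties to the reference and to the previous policy are mixed.

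Related work has taken other directions. El Mansouri et al.\ \cite{Noise} extend the unclipped recursion to noisy rewards and note that each of its iterates improves on $\pref$. Vojnovic and Yun \cite{VY} describe stationary policies, and Mroueh et al.\ \cite{M2} bound the improvement in one step. Davis and Recht \cite{DR} express the effect of a finite group through Bernstein polynomials. Rad et al.\ \cite{Rad} study a continuous-time limit. Gao et al.\ \cite{Gao} observe that fixed points survive clipping, and leave open the phase in which clipping is active. Huang et al.\ \cite{Huang} prove global convergence for parametric variants that reset the reference and omit the variance normalization. We know of no earlier characterization of convergence for the variance-normalized iteration with a fixed reference, with or without clipping.

Our tools come from interval dynamics. That a negative Schwarzian derivative can turn local stability into global stability goes back to Allwright \cite{Allwright} and Singer \cite{Singer}. We use it through comparison with a M\"obius map, an idea found in \cite{Cull,LTT}; averages of such maps with the identity are treated in \cite{LF}. Transitions from convergence to chaos are known for multiplicative weights in congestion games \cite{Memory,FM}. The work specific to GRPO is to solve the clipped step, to prove the Schwarzian inequality for every group size, and to find the extremal reward distribution.

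The paper contributes the following.
\begin{enumerate}
\item \textbf{Clipped Recursion (Secs.~\ref{sec:loss} and \ref{sec:dyn}).} We solve the clipped, finite-group iteration with two KL penalties in closed form, and show that it always amplifies success.
\item \textbf{Global Convergence \& Sharp Threshold (Sec.~\ref{sec:conv}).} Our main results are a necessary and sufficient condition for global convergence (Theorem~\ref{thm:iff}) and the exact reference PoS above which it holds for all hyperparameters (Theorem~\ref{thm:threshold}).
\item \textbf{Non-Convergence \& Chaos (Sec.~\ref{sec:unstable}).} Failure of the condition affects the run started at the reference itself, and tight clipping produces an expanding map.
\item \textbf{Partial Credit (Sec.~\ref{sec:general}).} Without clipping and with infinite groups, the threshold applies to all bounded rewards.
\end{enumerate}

\section{Clipped GRPO with Finite Groups as a Weighted Contrastive Loss}\label{sec:loss}

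As in \cite{M}, we maximize the expected objective over all policies and use sequence-level likelihood ratios. The problem then separates over prompts, so we fix one prompt and omit it. The outputs $o$ range over the countable support of the reference policy $\piref$. Until Section~\ref{sec:general} the reward is $r(o)\in\{0,1\}$, and $\pref=\piref(r=1)\in(0,1)$. We write $\sigma(L)=1/(1+e^{-L})$, $\logit=\sigma^{-1}$ and $\Lref=\logit\pref$.

The hyperparameters are the KL strength $\beta>0$, the weight $\alpha\in(0,1]$ of the reference, the smoothing $\varepsilon>0$, the clipping range $c\in(0,1]\cup\{\infty\}$, and the group size $G\in\{2,3,\dots\}\cup\{\infty\}$. We put $\gamma=1-\alpha$.

\subsection{GRPO Iterations with Clipping}
Let $o_1,\dots,o_G$ be independent samples of $\pi_{n-1}$, and set
\[
\hat p=\frac1G\sum_{i}r(o_i),\qquad
\hat A_i=\frac{r(o_i)-\hat p}{\sqrt{\hat p(1-\hat p)+\varepsilon}},\qquad
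f_c(x,y)=\min\{xy,\ \mathrm{clip}(x,1-c,1+c)\,y\}.
\]
We study the iteration
\begin{equation}\label{eq:grpo}
\pi_n=\argmax_\pi\ \E\Big[\frac1G\sum_{i=1}^G f_c\Big(\frac{\pi(o_i)}{\pi_{n-1}(o_i)},\hat A_i\Big)\Big]
-\beta\big(\alpha\,\KL(\pi\|\piref)+\gamma\,\KL(\pi\|\pi_{n-1})\big),\tag{GRPO}
\end{equation}
and its PoS $p_n=\pi_n(r=1)$. For $G=\infty$, $\hat p$ is replaced by $p_{n-1}$ and the group average by the expectation over one sample. We call the sequence with $\pi_0=\piref$ the \emph{reference run}. The setting of \cite[Theorems 2, 3 and 6]{M} is the reference run with $\alpha=1$ and $c=G=\infty$.

\subsection{The Weights of a Finite Group}
Define $\Omega=\Omega_G$ by
\[
\Omega_\infty(p)=\frac1{\sqrt{p(1-p)+\varepsilon}},\qquad
\Omega_G(p)=\frac{G-1}{G}\,\E_{J\sim\mathrm{Bin}(G-2,p)}\,\Omega_\infty\Big(\frac{J+1}{G}\Big),
\]
and let $\omega^+(p)=(1-p)\Omega(p)$ and $\omega^-(p)=p\,\Omega(p)$. Write $p=p_{n-1}$. For finite $G$ we have $\hat A_1=\frac1G\sum_{j\ge2}(r(o_1)-r(o_j))\,\Omega_\infty(\hat p)$. The $j$th term is nonzero only if exactly one of $o_1,o_j$ succeeds. Therefore $\E[\hat A_1\mid o_1]$ equals $\omega^+(p)$ on successes and $-\omega^-(p)$ on failures (compare \cite{DR}). For $G=\infty$ this is immediate.

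The advantage of a success is always nonnegative, and that of a failure is always nonpositive. Also $f_c(x,y)=y\min(x,1+c)$ for $y\ge0$, and $f_c(x,y)=y\max(x,1-c)$ for $y\le0$. So the contrastive form of \cite{M} holds for every $G$: the expectation in \eqref{eq:grpo} equals
\begin{equation}\label{eq:contrast}
\omega^+(p)\sum_{r(o)=1}\min\{\pi(o),(1+c)\pi_{n-1}(o)\}
-\omega^-(p)\sum_{r(o)=0}\max\{\pi(o),(1-c)\pi_{n-1}(o)\}.
\end{equation}

\section{Clipped GRPO Dynamics: A Recursion for the Probability of Success}\label{sec:dyn}

For $p\in(0,1)$, let $\pi^{(p)}=p\,\piref(\cdot\mid r=1)+(1-p)\,\piref(\cdot\mid r=0)$, so that $\pi^{(\pref)}=\piref$. With $\bar L(p)=\alpha\Lref+\gamma\logit p$, define the following functions of $p$:
\begin{gather*}
h=\sigma(\bar L+\Omega/\beta),\qquad h_\pm=\sigma(\bar L+\omega^\pm/\beta),\qquad h_0=\sigma(\bar L),\\
b_+(p)=(1+c)p,\qquad b_-(p)=p+c(1-p).
\end{gather*}
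The map $h$ is the unclipped update. Clipping starts to act on successes when the new PoS reaches $b_+$, and on failures when it reaches $b_-$.

\begin{theorem}[Clipped GRPO Policy Dynamics]\label{thm:rec}
If $\pi_{n-1}=\pi^{(p)}$, the unique maximizer in \eqref{eq:grpo} is $\pi^{(T(p))}$, where $T:(0,1)\to(0,1)$ is the continuous map
\begin{equation}\label{eq:T}
T=\max\big\{h_0,\ \min(b_+,h_+),\ \min(b_-,h_-),\ \min(b_+,b_-,h)\big\}.
\end{equation}
It satisfies
\begin{equation}\label{eq:sandwich}
T(p)=h(p)\ \text{ if } h(p)\le p,\qquad p<T(p)\le h(p)\ \text{ if } h(p)>p.
\end{equation}
The maps $T$ and $h$ have the same fixed points and agree near each of them. If $c=\infty$, then $T=h$.
\end{theorem}

Thus clipping shortens upward steps and leaves downward steps unchanged.

\begin{remark}[The R\'enyi correction vanishes]
The two-KL recursion in \cite{M} contains a correction built from R\'enyi divergences between the laws of $\pi_{n-1}$ and $\piref$ conditioned on success or on failure. By Theorem~\ref{thm:rec} these laws coincide along the reference run, so the correction is zero.
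\end{remark}

In log-odds, $h$ becomes
\[
F(L)=\alpha\Lref+\gamma L+W(L)/\beta,\qquad W(L)=\Omega(\sigma(L)).
\]
The function $W$ is positive, bounded, even and real analytic. It is constant for $G\in\{2,3\}$. For larger groups we need the following facts.

\begin{proposition}[Properties of $W$]\label{prop:W}
Let $4\le G\le\infty$.
\begin{enumerate}
\item For $L=-2u<0$ we have $0<-W'(L)\le\frac12\tanh(u)\,W(L)\le\sinh u$.
\item The function $|W'|^{-1/2}$ has positive second derivative on $(-\infty,0)$. Equivalently, $W$ has negative Schwarzian derivative there.
\end{enumerate}
\end{proposition}

Amplification holds whether or not the iterates converge.

\begin{proposition}[Success Amplification]\label{prop:amp}
For all hyperparameters, the reference run satisfies $p_n>\pref$ for every $n\ge1$, and
\[
\Lref+\frac{\Omega(1/2)}{\alpha\beta}\ \le\ \liminf_n\,\logit p_n\ \le\ \sup_n\,\logit p_n\ \le\ \Lref+\frac{\Omega(0)}{\alpha\beta}.
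\]
\end{proposition}

\section{GRPO Convergence: An Exact Criterion and a Sharp Threshold}\label{sec:conv}

The fixed points are the solutions of $\alpha\beta(L-\Lref)=W(L)$. They form a nonempty compact subset of $(\Lref,\infty)$, and there may be several. Let $L^*$ be the smallest, and put
\[
p^*=\sigma(L^*),\qquad \lambda=h'(p^*)=\gamma+W'(L^*)/\beta .
\]
Neither $p^*$ nor $\lambda$ depends on the clipping range.

\begin{theorem}[Global Convergence Criterion]\label{thm:iff}
For all $\pref,\alpha,\beta,\varepsilon,c,G$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\lambda\ge-1$.
\item[(b)] $T$ has no orbit of least period two.
\item[(c)] For every $p_0\in(0,1)$, the iterates of \eqref{eq:grpo} started at $\pi^{(p_0)}$ converge in total variation.
\end{enumerate}
In that case each limit is $\pi^{(p_\infty)}$ for a fixed point $p_\infty\ge p^*>\pref$.
\end{theorem}

Compared with \cite[Theorem 6]{M}, no closeness to a fixed point is required, the boundary case $\lambda=-1$ is included, and the condition is also necessary. We next find the prompts for which it holds automatically. Let $\kappa=(2-\alpha)/\alpha$ and
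\begin{equation}\label{eq:crit}
\Lambda=\min_{u>0}\,(u+\kappa\coth u)=\arsinh\sqrt\kappa+\sqrt{\kappa(\kappa+1)},\qquad \pcrit(\alpha)=\sigma(-2\Lambda).
\end{equation}
The minimum is attained at $\sinh^2u=\kappa$. Numerically,
\[
\pcrit(1)=\frac1{1+(3+2\sqrt2)e^{2\sqrt2}}\approx0.01004,\qquad \pcrit(\tfrac12)\approx7.0\cdot10^{-5},\qquad \pcrit(\tfrac1{10})\approx1.5\cdot10^{-19}.
\]

\begin{theorem}[Sharp Threshold for Convergence to an Amplified PoS]\label{thm:threshold}
Fix $\alpha\in(0,1]$.
\begin{enumerate}
\item If $\pref\ge\pcrit(\alpha)$, then $\lambda\ge-1$ for all $\beta,\varepsilon,G$. Hence, for every $c$, the reference run converges to a PoS larger than $\pref$.
\item Let $\pref<\pcrit(\alpha)$. For all small $\varepsilon$, and then all large $G\le\infty$, there is a nonempty open interval of $\beta$ on which $\lambda<-1$. For each $c\in(0,1]$, the reference run fails to converge for all but countably many $\beta$ in this interval.
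\item Let $\alpha=1$, $c=G=\infty$ and $\pref\le1/101$. For all small $\varepsilon$, the reference run fails to converge for all but countably many $\beta$ in a nonempty open interval.
\end{enumerate}
\end{theorem}

So $\pcrit(\alpha)$ is the exact threshold for the reference run at every finite clipping range. Without clipping it is the exact threshold for convergence from every $p_0$, by Theorem~\ref{thm:iff}. For the precise iteration and starting point of \cite{M}, only the window $0.99\%<\pref<1.004\%$ is left undecided.

\begin{remark}[Which $\beta$ are affected]
Instability requires $L^*<0$, that is, $-\alpha\beta\Lref>\Omega(1/2)$. For small $\beta$ it therefore concerns only very hard prompts. For $G=\infty$ and $\varepsilon=0$ one has $W(L)=2\cosh(L/2)$, and $\lambda\ge-1$ reads
\[
-\tfrac12\Lref\le u+\kappa\coth u,\qquad\text{where }\sinh u=(2-\alpha)\beta .
\]
The divergent numerical example of \cite{M}, with $\beta=5$ and $\pref=0.001$, has $\lambda\approx-1.06$.
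\end{remark}

\section{Unstable GRPO: Non-Convergence and Chaos under Clipping}\label{sec:unstable}

When $\lambda<-1$, Theorem~\ref{thm:iff} gives an orbit that does not converge. The reference run could still converge, either by jumping toward a larger fixed point or by landing exactly on $p^*$. The next result shows that clipping prevents the first and that the second is exceptional.

\begin{theorem}[Non-Convergence of the Reference Run]\label{thm:nonconv}
Fix $\pref,\alpha,\varepsilon,c,G$. There is a countable set $\mathcal N$ such that the following holds for every $\beta\notin\mathcal N$ with $\lambda<-1$.
\begin{enumerate}
\item If $c\le1$ and $p^*\le1/(2+c)$, the reference run does not converge. The condition on $p^*$ is automatic when $c\le2\beta$.
\item If $c=\infty$, the reference run does not converge to $p^*$.
\end{enumerate}
In particular, for $\beta\notin\mathcal N$ and $c\le\min(1,2\beta)$, the reference run converges if and only if $\lambda\ge-1$.
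\end{theorem}

Tighter clipping reduces the size of the oscillation, but it also rules out any stable cycle.

\begin{theorem}[Tight Clipping Is Chaotic]\label{thm:chaos}
Suppose $\lambda<-1$. For all small $c>0$, the reference run enters an invariant compact interval $I\ni p^*$ of length $O(c)$ on which
\[
T(p)=\min\{(1+c)p,\ h(p)\},
\]
and on which all one-sided derivatives of $T$ have modulus at least $1+c$. In particular, $I$ contains no attracting periodic orbit and carries an absolutely continuous invariant probability measure.
\end{theorem}

Persistent chaos of this type is a known feature of piecewise smooth maps \cite{BYG}.

\section{GRPO with Partial Credit: Arbitrary Bounded Rewards}\label{sec:general}

Verifiers often award partial credit or add a score for formatting. Let $r$ now be any bounded nonconstant function, and take $c=G=\infty$. The first term of \eqref{eq:grpo} is replaced by
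\[
\frac{\E_\pi r-\E_{\pi_{n-1}}r}{\sqrt{\mathsf{Var}_{\pi_{n-1}}r+\varepsilon}} .
\]
Let $\pref=\piref(r=\sup r)$ be the probability of full reward, and let $\nu_t\propto\piref\,e^{tr}$.

\begin{theorem}[Binary Rewards Are the Worst Case]\label{thm:general}
Suppose $\pref\ge\pcrit(\alpha)$. For all $\beta,\varepsilon>0$ and $t_0\ge0$, the iterates started at $\nu_{t_0}$ converge in total variation to some $\nu_{t_\infty}$ with $t_\infty>0$. This includes the reference run, for which $t_0=0$. The limit amplifies every reward level:
\[
\nu_{t_\infty}(r\ge s)>\piref(r\ge s)\qquad\text{whenever }0<\piref(r\ge s)<1 .
\]
The statement is false if $\pcrit(\alpha)$ is replaced by any smaller number.
\end{theorem}

\section{Discussion and Conclusion}

Table~\ref{tab:summary} collects our results. Amplification holds for every choice of hyperparameters, while global convergence is decided by the single number $\lambda$. As in the main theorems of \cite{M}, these statements concern exact maximization of the expected objective. They do not cover sampling noise, token-level clipping, or parameters shared between prompts. For non-binary rewards we have not treated clipping or finite groups.

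\medskip
\noindent\textbf{Practical Takeaways.}
\begin{itemize}
\item \textbf{One percent suffices.} If the reference solves a prompt with probability at least $1.004\%$, no choice of hyperparameters makes the iteration oscillate forever.
\item \textbf{Clipping and a mirror penalty differ.} Clipping has no effect on $\lambda$. Moving half of the KL penalty to the previous policy lowers the threshold by a factor of more than $100$.
\item \textbf{Group size limits the gain.} Groups of size two or three always give convergence, since $\lambda=\gamma$. For every finite $G$, the gain in log-odds is at most $\Omega_G(0)/(\alpha\beta)<\sqrt{G-1}/(\alpha\beta)$.
\end{itemize}

\appendix
\section*{Summary}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Setting & Hypothesis & Conclusion & Result\\
\midrule
Binary, all $c,G$ & none & $p_n>\pref$ along the reference run & Prop.~\ref{prop:amp}\\
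Binary, all $c,G$ & none & all orbits converge iff $\lambda\ge-1$ & Thm.~\ref{thm:iff}\\
Binary, all $c,G$ & $\pref\ge\pcrit(\alpha)$ & convergence for all $\beta,\varepsilon$ (sharp) & Thm.~\ref{thm:threshold}\\
Binary, $c\le\min(1,2\beta)$ & $\lambda<-1$, $\beta\notin\mathcal N$ & reference run does not converge & Thm.~\ref{thm:nonconv}\\
Binary, small $c$ & $\lambda<-1$ & expanding dynamics & Thm.~\ref{thm:chaos}\\
Bounded, $c=G=\infty$ & $\pref\ge\pcrit(\alpha)$ & convergence for all $\beta,\varepsilon$ (sharp) & Thm.~\ref{thm:general}\\
\bottomrule
\end{tabular}
\medskip
\caption{Behavior of the GRPO iteration, for any $\alpha\in(0,1]$.}\label{tab:summary}
\end{table}

The proofs use two published results on maps of a compact interval into itself.
\begin{itemize}
\item \emph{Coppel's theorem} \cite{Coppel}. If the map is continuous and has no orbit of least period two, then every orbit converges to a fixed point.
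\item \emph{The Lasota--Yorke theorem} \cite{LY}. If the map is piecewise $C^2$ with finitely many pieces, and the infimum of the modulus of its derivative exceeds $1$, then it has an absolutely continuous invariant probability measure.
\end{itemize}

\section{Clipped GRPO Dynamics: Proofs of Section \ref{sec:dyn}}

\begin{proof}[Proof of Theorem \ref{thm:rec}]
Let $\pi$ have PoS $x$. The first sum in \eqref{eq:contrast} is at most $\min(x,b_+)$. The second is at least $\max\{1-x,(1-c)(1-p)\}=1-\min(x,b_-)$. Writing $\mathsf{kl}$ for the divergence between Bernoulli laws, the chain rule gives $\KL(\pi\|\piref)\ge\mathsf{kl}(x\|\pref)$ and $\KL(\pi\|\pi^{(p)})\ge\mathsf{kl}(x\|p)$. All four bounds are equalities for $\pi=\pi^{(x)}$, and the bound on $\KL(\pi\|\piref)$ is strict otherwise. Since $\alpha>0$, it remains to maximize over $[0,1]$ the strictly concave function
\[
\omega^+\min(x,b_+)+\omega^-\min(x,b_-)-\beta\big(\alpha\,\mathsf{kl}(x\|\pref)+\gamma\,\mathsf{kl}(x\|p)\big).
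\]
Its right derivative on $(0,1)$ is $\omega^+\ind_{x<b_+}+\omega^-\ind_{x<b_-}-\beta(\logit x-\bar L)$. As $\omega^\pm>0$, this is positive exactly when some $S\subseteq\{+,-\}$ satisfies
\[
x<b_s\ \text{ for all } s\in S,\qquad x<\sigma\Big(\bar L+\sum_{s\in S}\omega^s/\beta\Big).
\]
The four choices of $S$ give the four terms of \eqref{eq:T}. So the right derivative is positive exactly for $x<T(p)$, and $T(p)$ is the maximizer. The other claims follow from $\min(b_+,b_-,h)\le T\le h$ and $b_\pm(p)>p$.
\end{proof}

\subsection{Shape of the Finite-Group Weight}
For finite $G\ge4$, put $m=G-2$ and $B_{m,j}(p)=\binom mjp^j(1-p)^{m-j}$. Then
\[
\Omega_G=\sum_{j=0}^mw_jB_{m,j},\qquad w_j=\frac{G-1}{\sqrt{(j+1)(G-j-1)+\varepsilon G^2}} .
\]
Let $\delta_j=w_j-w_{j+1}$ for $0\le j\le m-1$. Because $\Omega_\infty$ is strictly convex and symmetric about $1/2$, the sequence $\delta_j$ is strictly decreasing and $\delta_{m-1-j}=-\delta_j$.

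\begin{lemma}[Monotone Ratios]\label{lem:ratio}
The numbers $e_j=j(\delta_{j-1}/\delta_j-1)$ are nondecreasing over those $j\ge1$ for which $\delta_j>0$.
\end{lemma}

\begin{proof}
Choose $\rho>0$ with $\rho(G+\rho)=\varepsilon G^2$, so that $x(G-x)+\varepsilon G^2=(x+\rho)(G+\rho-x)$. On the region $0<\xi<1$, $0\le\eta<\xi/(1+\xi)$, define
\[
X=\frac1{\sqrt{(1-\xi)(1+\eta)}},\quad Y=\frac1{\sqrt{(1+\xi)(1-\eta)}},\quad R=\frac{X-1}{1-Y},\quad \Phi=\Big(\frac1\xi-1\Big)(R-1).
\]
The upper bound on $\eta$ says that $Y<1$, and it implies $X>1$. At $\xi_j=1/(j+1+\rho)$ and $\eta_j=1/(G+\rho-j-1)$ we have $X=w_{j-1}/w_j$ and $Y=w_{j+1}/w_j$. Thus $(\xi_j,\eta_j)$ lies in the region when $\delta_j>0$, and
\[
0<e_j=\frac{j}{j+\rho}\,\Phi(\xi_j,\eta_j).
\]
As $j$ grows, $j/(j+\rho)$ and $\eta_j$ increase while $\xi_j$ decreases. The region is convex, so it suffices to prove $\partial_\eta\Phi\ge0$ and $\partial_\xi\Phi\le0$.

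The AM--GM inequality gives $1/X\le1+(\eta-\xi)/2$ and $1/Y\le1+(\xi-\eta)/2$. Hence $1-1/X\ge1/Y-1>0$, and
\[
\partial_\eta R=\frac{XY}{2(1-Y)^2}\Big(\frac{1-1/X}{1-\eta}-\frac{1/Y-1}{1+\eta}\Big)\ge0 .
\]
This proves the first inequality. Using $(1+\xi)^{-1/2}\ge1-\xi/2\ge\sqrt{1-\xi}$, it also gives
\[
R\ge R(\xi,0)=\frac{1+\xi+\sqrt{1+\xi}}{1-\xi+\sqrt{1-\xi}}\ge\frac{(1+\xi)(2-\xi/2)}{2-3\xi/2}\ge\frac{1+\xi}{1-\xi/2}.
\]
Differentiating $\Phi$ and inserting this bound, we get
\begin{align*}
-\xi^2(1-Y)\,\partial_\xi\Phi
&=X\Big(1-\frac\xi2\Big)+Y\Big(1+\frac{\xi(1-\xi)}{2(1+\xi)}R\Big)-2\\
&\ge X\Big(1-\frac\xi2\Big)+Y\Big(1+\frac{\xi(1-\xi)}{2-\xi}\Big)-2 .
\end{align*}
The two positive terms on the last line have product $(1-\xi^2/2)/\sqrt{(1-\xi^2)(1-\eta^2)}\ge1$. Their sum is therefore at least $2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:W}]
Let $p=\sigma(-2u)<1/2$, $v=p(1-p)$ and $g=-\Omega'$. Then $1-2p=\tanh u$, $v^{-1/2}=2\cosh u$ and $-W'=vg$.

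\smallskip\noindent\textbf{Item 1.} We must show that $g>0$, that $2vg\le(1-2p)\Omega$, and that $\Omega\le v^{-1/2}$. For $G=\infty$ the last is clear, and the first two follow from
\begin{equation}\label{eq:elast}
\frac{-W'}{W}=\frac{\tanh u}{2}\cdot\frac{v}{v+\varepsilon}.
\end{equation}
Let $G$ be finite. By Jensen's inequality,
\[
v\,\Omega(p)=\E[r(o_1)\hat A_1]=\E[\hat p(1-\hat p)\Omega_\infty(\hat p)]\le\E\sqrt{\hat p(1-\hat p)}\le\sqrt v .
\]
For the other two claims we pair terms. If $d_{N-k}=-d_k$ for all $k$, and $d_k>0$ for $k<N/2$, then $\sum_kd_kB_{N,k}>0$ on $(0,1/2)$, because $B_{N,k}>B_{N,N-k}$ there for $k<N/2$. Applied to $g=m\sum_j\delta_jB_{m-1,j}$, this gives $g>0$. Next, with $N=G-1$ and $l=N-k$,
\[
(1-2p)\Omega-2vg=\sum_{k=0}^Nd_kB_{N,k},\qquad Nd_k=l(2k+1)w_k-k(2l+1)w_{k-1},
\]
where a term with a zero factor $k$ or $l$ is omitted. Up to the factor $G-1$, the weights $w_k$ and $w_{k-1}$ are $((k+1)l+\varepsilon G^2)^{-1/2}$ and $(k(l+1)+\varepsilon G^2)^{-1/2}$. So $d_{N-k}=-d_k$ and $d_0>0$. For $1\le k<l$ we have $(w_k/w_{k-1})^2\ge k(l+1)/((k+1)l)$, whence
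\[
\Big(\frac{l(2k+1)w_k}{k(2l+1)w_{k-1}}\Big)^2\ge\frac{4+\frac1{k(k+1)}}{4+\frac1{l(l+1)}}>1 .
\]
Thus $d_k>0$ for $k<N/2$, and pairing completes item 1.

\smallskip\noindent\textbf{Item 2.} Let $\phi=|W'|^{-1/2}$ and $\chi(p)=-pg'(p)/g(p)$. Since $d/dL=v\,d/dp$, we have $-2\phi'/\phi=(1-p)(1-\chi)-p$. A second differentiation gives
\[
4\phi''/\phi=(1-p)^2(1-\chi)^2+p(2-p)+2p(1-p)^2\chi'(p).
\]
It is therefore enough to show that $\chi$ is nondecreasing on $(0,1/2)$.

For $G=\infty$,
\[
\chi=\frac{2p}{1-2p}+\frac32\cdot\frac{v}{v+\varepsilon}\cdot\frac{1-2p}{1-p}.
\]
The factor $v/(v+\varepsilon)$ is increasing and less than $1$. Hence $\chi'\ge2(1-2p)^{-2}-\frac32(1-p)^{-2}>0$.

For finite $G$ we have $pg'=-m\sum_{j\ge1}j(\delta_{j-1}-\delta_j)B_{m-1,j}$. Thus $\chi(0)=0$ and $\chi>0$ on $(0,1/2)$. Given $\mu>0$, the equation $\chi(p)=\mu$ reads
\[
\mu\delta_0B_{m-1,0}(p)+\sum_{j=1}^{m-1}\big(\mu\delta_j-j(\delta_{j-1}-\delta_j)\big)B_{m-1,j}(p)=0 .
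\]
The first coefficient is positive. The later ones have the sign of $\mu-e_j$ while $\delta_j>0$, and they are negative once $\delta_j\le0$. By Lemma~\ref{lem:ratio} the coefficients change sign once. Descartes' rule of signs, in the variable $p/(1-p)$, then allows at most one solution. So the continuous function $\chi$ is injective on $[0,1/2)$. Since its minimum is at $0$, it is increasing.
\end{proof}

\subsection{Amplification}

\begin{proof}[Proof of Proposition \ref{prop:amp}]
By Proposition~\ref{prop:W} and symmetry, $\Omega(1/2)\le\Omega\le\Omega(0)$. Whenever $b_\pm(p)<1$, we have
\begin{equation}\label{eq:clipstep}
\logit b_\pm(p)\ge\logit p+\log(1+c).
\end{equation}
Put $t=\logit p-\Lref$ and $t'=\logit T(p)-\Lref$. Then \eqref{eq:T} gives
\begin{equation}\label{eq:tbounds}
\gamma t\le t'\le\gamma t+\frac{\Omega(0)}\beta,\qquad
t'\ge\min\Big\{t+\log(1+c),\ \gamma t+\frac{\Omega(1/2)}\beta\Big\}.
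\end{equation}
The upper bound of the proposition follows by induction from $t=0$. The minimum in \eqref{eq:tbounds} is a continuous nondecreasing function of $t$. It fixes $\Omega(1/2)/(\alpha\beta)$ and exceeds $t$ below that point. Its orbit from $0$ is therefore positive after the first step and increases to $\Omega(1/2)/(\alpha\beta)$. By induction this orbit is a lower bound for $\logit p_n-\Lref$.
\end{proof}

\section{GRPO Convergence: Proofs of Section \ref{sec:conv}}

By Proposition~\ref{prop:W}, $W$ is a nondecreasing function of $|L|$, and it is strictly increasing in $|L|$ if $G\ge4$. In particular $F(L)-L$ is strictly decreasing on $(-\infty,0]$, so a fixed point in that half-line must be $L^*$. Also, $\lambda<-1$ forces $G\ge4$ and $L^*<0$.

\begin{proof}[Proof of Theorem \ref{thm:iff}]
\textbf{(a) implies (b).} Suppose $T$ exchanges $\sigma(x)$ and $\sigma(y)$, where $x<y$. By \eqref{eq:sandwich},
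\[
F(x)\ge y,\qquad F(y)=x .
\]
Subtracting gives $W(x)-W(y)\ge\beta(1+\gamma)(y-x)>0$. Hence $G\ge4$ and $|x|>|y|$, so $x<0$. The function $F(L)-L$ is then positive on $(-\infty,x]$ and negative at $y$, which gives $x<L^*<y$. Put $a=L^*-x$ and $b=y-L^*$. Comparing with $F(L^*)=L^*$ yields
\begin{equation}\label{eq:PQ}
P:=W(x)-W(L^*)\ge\beta(b+\gamma a),\qquad Q:=W(L^*)-W(y)=\beta(a+\gamma b).
\end{equation}
Since $Q>0$, we have $|L^*|>|y|$, so $L^*<0$.

Let $k=-W'(L^*)>0$, $\phi=|W'|^{-1/2}$ and $\theta=\phi'(L^*)/\phi(L^*)$. We claim that
\[
-W'(L^*+z)<\frac{k}{(1+\theta z)^2}\qquad\text{if } z\ne0\text{ and }1+\theta z>0 .
\]
For $L^*+z<0$, this holds because the strictly convex function $\phi$ lies above its tangent at $L^*$. For $L^*+z\ge0$, the left side is nonpositive.

If $1+\theta b>0$, integration over $[0,b]$ gives $Q<kb/(1+\theta b)$, that is, $k/Q>1/b+\theta$. The last inequality is trivial if $1+\theta b\le0$. The same argument on $[-a,0]$ gives $k/P>1/a-\theta$. We add the two, and use \eqref{eq:PQ} and then the convexity of $s\mapsto1/s$:
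\[
\frac1a+\frac1b<\frac k\beta\Big(\frac1{b+\gamma a}+\frac1{a+\gamma b}\Big)\le\frac{k}{\beta(1+\gamma)}\Big(\frac1a+\frac1b\Big).
\]
So $k>\beta(1+\gamma)$, which means $\lambda<-1$.

\smallskip\noindent\textbf{(b) implies (c).} Let $t_0=\logit p_0-\Lref$. By \eqref{eq:tbounds}, the compact interval
\[
\min(t_0,0)\le t\le\max\{t_0,\Omega(0)/(\alpha\beta)\}
\]
is invariant. By Coppel's theorem $p_n$ converges to a fixed point $p_\infty$. The total variation distance between $\pi^{(p_n)}$ and $\pi^{(p_\infty)}$ is $|p_n-p_\infty|$.

\smallskip\noindent\textbf{(c) implies (a).} Suppose $\lambda<-1$. Since $T=h$ near $p^*$, we have $(T\circ T)'(p^*)=\lambda^2>1$. Hence $T(T(p))<p$ for $p$ slightly below $p^*$. On the other hand $T(T(\pref))>\pref$ by Proposition~\ref{prop:amp}. So $T\circ T$ fixes a point of $(\pref,p^*)$. By minimality of $p^*$, this point is not fixed by $T$, and its orbit does not converge.
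\end{proof}

Items 2 and 3 of the next proof use Theorem~\ref{thm:nonconv}, which is proved independently in Appendix~\ref{app:unstable}.

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
The fixed point equation gives
\begin{equation}\label{eq:lambda}
\lambda=\gamma-\alpha\,(L^*-\Lref)\,\frac{-W'(L^*)}{W(L^*)} .
\end{equation}
Note also that $\gamma-\alpha\kappa=-1$.

\smallskip\noindent\textbf{Item 1.} If $L^*\ge0$ or $G\le3$, then $\lambda\ge\gamma\ge0$. Otherwise write $L^*=-2u$ with $u>0$. By \eqref{eq:crit} and the hypothesis, $L^*-\Lref\le2\Lambda-2u\le2\kappa\coth u$. Proposition~\ref{prop:W} and \eqref{eq:lambda} now give $\lambda\ge\gamma-\alpha\kappa=-1$. Apply Theorem~\ref{thm:iff}.

\smallskip\noindent\textbf{Item 2.} Let $u=\arsinh\sqrt\kappa$. The hypothesis says that $-2u-\Lref>2\kappa\coth u$. Given $\varepsilon$ and $G$, choose $\beta=W(-2u)/(\alpha(-2u-\Lref))$, so that $L^*=-2u$. For $G=\infty$ and small $\varepsilon$, equations \eqref{eq:elast} and \eqref{eq:lambda} give $\lambda<-1$. For finite $G\ge3$,
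\[
\Omega_G'(p)=\frac{(G-1)(G-2)}{G}\,\E_{J\sim\mathrm{Bin}(G-3,p)}\Big[\Omega_\infty\Big(\frac{J+2}G\Big)-\Omega_\infty\Big(\frac{J+1}G\Big)\Big].
\]
Since $\Omega_\infty$ is smooth on $[0,1]$, the law of large numbers gives $\Omega_G\to\Omega_\infty$ and $\Omega'_G\to\Omega'_\infty$ pointwise. So $\lambda<-1$ for all large $G$ as well. Moreover $p^*\le\sigma(-2\arsinh1)<1/3$. Both $\lambda<-1$ and $p^*<1/3$ persist for nearby $\beta$, and $1/3\le1/(2+c)$ for $c\le1$. Apply Theorem~\ref{thm:nonconv}(1).

\smallskip\noindent\textbf{Item 3.} Put $a=-\Lref/2\ge\log10$, $d=\log10-\arsinh(1.1)=1.3522\ldots$, $u=a-d$ and $\beta=\sinh u$. Both $\coth(a-d)$ and $\cosh a/\sinh(a-d)$ decrease in $a$, so
\[
\coth u\le\frac{\sqrt{2.21}}{1.1}=1.3514\ldots<d,\qquad \frac{\cosh a}{\beta}\le\frac{5.05}{1.1}<4.6<2a .
\]
First take $\varepsilon=0$, where $F(L)=-2a+2\cosh(L/2)/\beta$. The two inequalities say that $F(-2u)<-2u$ and $F(2a)<2a$. By the first, $L^*=-2u^*$ with $u^*>u$, so $\lambda=-\sinh u^*/\sinh u<-1$. By both and convexity, $F(L)<L$ on $[0,2a]$.

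These two conclusions persist for small $\varepsilon>0$ and nearby $\beta$. Since $F>-2a$ and $F$ increases with $|L|$, the interval $[-2a,2a]$ is then invariant. It contains $\Lref$, and $L^*$ is its only fixed point. The reference run can therefore converge only to $p^*$. Apply Theorem~\ref{thm:nonconv}(2).
\end{proof}

\section{Unstable GRPO: Proofs of Section \ref{sec:unstable}}\label{app:unstable}

\begin{lemma}[Trapping]\label{lem:trap}
Let $\lambda<-1$, $c\le1$ and $p^*\le1/(2+c)$. Then
\begin{align}
T&=\max\{\min(b_+,h),\ \min(b_-,h_-)\}\ \text{ and }\ h_-<p^*&&\text{on }[\pref,p^*],\label{eq:left}\\
T(p)&=h(p)<p&&\text{on }(p^*,1-p^*].\label{eq:right}
\end{align}
The interval $[\pref,(1+c)p^*)$ is invariant, and $p^*$ is the only fixed point in its closure.
\end{lemma}

\begin{proof}
For $\pref\le p\le p^*<1/2$ we have $b_+<b_-$ and $h_0\le p\le\min(b_+,h)$. So \eqref{eq:T} reduces to the formula in \eqref{eq:left}. By Proposition~\ref{prop:W}(1), $\sqrt{p(1-p)}\,\Omega(p)$ is nondecreasing on $(0,1/2)$, and hence so is $\omega^-$. Therefore $h_-(p)\le h_-(p^*)<h(p^*)=p^*$.

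For $L^*<L\le-L^*$ we have $W(L)\le W(L^*)<\alpha\beta(L-\Lref)$, which gives \eqref{eq:right}. The last sentence of the lemma follows from \eqref{eq:left}, \eqref{eq:right}, \eqref{eq:tbounds} and $(1+c)p^*\le1-p^*$.
\end{proof}

\begin{lemma}[Exact Landings Are Exceptional]\label{lem:land}
Fix $\pref,\alpha,\varepsilon,c,G$. Consider those $\beta$ for which $\lambda<-1$ and, if $c\le1$, also $p^*\le1/(2+c)$. The reference run hits $p^*$ for only countably many of them.
\end{lemma}

\begin{proof}
We may assume $G\ge4$ and $\Lref<0$. All $\beta$ under consideration have $L^*<0$, that is, $\beta>\beta_0:=W(0)/(\alpha|\Lref|)$. By the implicit function theorem $L^*$ is analytic on $(\beta_0,\infty)$. Moreover
\begin{equation}\label{eq:infty}
p^*\to\pref,\qquad \alpha\beta(L^*-\Lref)\to W(\Lref)\qquad(\beta\to\infty).
\end{equation}
Let $n\ge1$ be the first time at which $p_n=p^*$.

Suppose first that $\alpha=1$ and $c=\infty$. Then $h(p)=p^*$ only for $p\in\{p^*,1-p^*\}$, so $p_{n-1}+p^*=1$. For each $n$, the left side is analytic on $(\beta_0,\infty)$ and tends to $2\pref\ne1$. So there are only countably many solutions.

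In the other cases we record which formula is used at each step. By Lemma~\ref{lem:trap}, $p_k=\tau_k(p_{k-1})$ with $\tau_k\in\{b_+,b_-,h_-,h\}$. Only $h$ occurs if $c=\infty$, and $b_-$ does not occur if $c=1$. There are countably many words $(\tau_1,\dots,\tau_n)$, so we fix one that arises in this way. Define
\[
x_0=\pref,\qquad x_k(\beta)=\tau_k(x_{k-1}(\beta)).
\]
Let $U\subseteq(\beta_0,\infty)$ be the open set on which each $\tau_k$ is applied inside the domain specified below. The function $x_n-p^*$ is analytic on $U$. It has countably many zeros unless it vanishes on a whole component $(\beta_1,\beta_2)$ of $U$. We assume that it does and derive a contradiction.

\smallskip\noindent\textbf{The case $\alpha<1$.} Give each map the domain $(0,1)$, and put $t_k=\logit x_k-\Lref$. Every step satisfies $t_k\ge\gamma t_{k-1}\ge0$. On the component we therefore have
\[
0\le t_k\le\gamma^{-n}(L^*-\Lref)\le\gamma^{-n}|\Lref| .
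\]
The $x_k$ thus stay in a compact subset of $(0,1)$, which forces $\beta_2=\infty$. By \eqref{eq:infty} all $t_k$ tend to $0$ as $\beta\to\infty$. In view of \eqref{eq:clipstep}, the word contains no $b_\pm$. It follows that $t_k\le\gamma t_{k-1}+(W(\Lref)+o(1))/\beta$, and so
\[
\limsup_{\beta\to\infty}\alpha\beta t_n\le(1-\gamma^n)W(\Lref)<W(\Lref).
\]
This contradicts \eqref{eq:infty}.

\smallskip\noindent\textbf{The case $\alpha=1$, $c\le1$.} In the run that produced the word, $p_{n-1}\notin\{p^*,1-p^*\}$ by Lemma~\ref{lem:trap}, so $h(p_{n-1})\ne p^*$. Then \eqref{eq:left} and \eqref{eq:right} show that $\tau_n=b_+$.

Give the affine maps $b_\pm$ the domain $\mathbb R$. The other two maps are $h(x)=\sigma(\Lref+\Omega(x)/\beta)$ and $h_-(x)=\sigma(\Lref+x\Omega(x)/\beta)$. If $G$ is finite, $\Omega$ is a polynomial, and we give them the domain $\mathbb R$. If $G=\infty$, we give them the domain $(0,\zeta)$, where $\zeta>1$ solves $\zeta(1-\zeta)+\varepsilon=0$. In both cases $0<x_k\le2^n$.

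Suppose $\beta_2=\infty$. The maps $b_\pm$ are nondecreasing, with $b_\pm(\pref)>\pref$. The values of $h$ and $h_-$ exceed $\pref$ if $G=\infty$, and they tend to $\pref$ uniformly on bounded sets if $G$ is finite. By induction, $\liminf_{\beta\to\infty}x_k\ge\pref$ for every $k$. Hence $\liminf x_n\ge(1+c)\pref$, contrary to \eqref{eq:infty}.

Suppose $\beta_2<\infty$. Then $G=\infty$, and all $x_k\ge\pref$. For $\beta$ near $\beta_2$ and $\pref\le x<\zeta$, the functions $1-h$ and $1-h_-$ are positive, Lipschitz in $(x,\beta)$, and $O((\zeta-x)^N)$ for every $N$. This is because $\Omega$ grows like $(\zeta-x)^{-1/2}$, while $1-\sigma$ and $\sigma'$ decay exponentially. Each $x_k$ is therefore Lipschitz as $\beta\uparrow\beta_2$ and has a limit there. Since $\beta_2\notin U$, there is an index $j$ with $\tau_j\in\{h,h_-\}$ and $x_{j-1}\to\zeta$. Take the last such $j$. Then $y(\beta)=1-x_j(\beta)$ is positive and is $O((\beta_2-\beta)^N)$ for every $N$.

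By the choice of $j$, the function
\[
\Psi(y,\beta)=\tau_n\circ\dots\circ\tau_{j+1}(1-y)-p^*(\beta)
\]
is analytic near $(0,\beta_2)$. It is nonconstant in $y$, because each $\tau_k$ is nonconstant and analytic. Write $\Psi=y^s\Psi_1$, where $s\ge0$, $\Psi_1$ is analytic, and $\Psi_1(0,\cdot)\not\equiv0$. Our assumption gives $\Psi_1(y(\beta),\beta)=0$, and hence $\Psi_1(0,\beta)=O(y(\beta))$ as $\beta\uparrow\beta_2$. So the nonzero analytic function $\Psi_1(0,\cdot)$ vanishes to infinite order at $\beta_2$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonconv}]
Let $\mathcal N$ be the countable set of Lemma~\ref{lem:land}. Near $p^*$ we have $T=h$ and $|h'|>1$, so an orbit can converge to $p^*$ only by hitting it. This proves item 2. In item 1, Lemma~\ref{lem:trap} shows that $p^*$ is the only possible limit, so the run does not converge.

Finally, let $L^*=-2u$ and $c\le2\beta$. If $\lambda<-1$, Proposition~\ref{prop:W}(1) gives $\sinh u\ge-W'(L^*)>\beta\ge c/2$. Hence $e^{2u}-1>2\sinh u>c$, and $p^*=1/(1+e^{2u})<1/(2+c)$.
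\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chaos}]
Choose $\theta>1$ and a compact interval $K\subset(\pref,1/2)$, with $p^*$ in its interior, on which $h'\le-\theta$ and $h_-(p)<p$. These choices do not depend on $c$. On $K$ we have $b_+<b_-$ and $h_0<h_-<\min(b_+,h)$, so \eqref{eq:T} becomes $T=\min(b_+,h)$. Let
\[
I=\big[h((1+c)p^*),\ (1+c)p^*\big],
\]
which has length $O(c)$. Take $c\le1$ so small that $I\subset K$, $1+c\le\theta$ and $p^*\le1/(2+c)$.

For $p\in I$ with $p\le p^*$, we have $p\le T(p)\le(1+c)p^*$. For $p\in I$ with $p>p^*$, we have $T(p)=h(p)\in[\min I,p^*]$. So $I$ is invariant. By Lemma~\ref{lem:trap} the reference run stays below $\max I$. If it never entered $I$, it would increase to a fixed point smaller than $p^*$, and there is none.

On $I$, the map $T$ has an increasing branch of slope $1+c$ and a smooth decreasing branch of slope at most $-\theta$. This excludes attracting periodic orbits, and the Lasota--Yorke theorem gives the invariant measure.
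\end{proof}

\section{Partial Credit: Proofs of Section \ref{sec:general}}

Let $\psi(t)=\log\E_{\piref}e^{tr}$. Then $\psi''(t)$ and $\psi'''(t)$ are the second and third central moments of $r$ under $\nu_t$.

\begin{lemma}[Third Moment Bound]\label{lem:skew}
If $\pref\ge\pcrit(\alpha)$, then $t\psi'''(t)\le2\kappa\psi''(t)$ for all $t>0$.
\end{lemma}

\begin{proof}
Take expectations under $\nu_t$, and let $Y=t(\E r-r)$, with positive and negative parts $Y_\pm$. The claim is that $\E[Y^2(Y+2\kappa)]\ge0$. The minimum of $Y$, say $-m<0$, is attained exactly on $S=\{r=\sup r\}$. Since $\E Y=0$,
\[
M:=\E Y_+=\E Y_-\ge m\,\nu_t(S).
\]
Suppose the claim fails. Then $m>2\kappa$ and
\[
\E[Y_+^2(Y_++2\kappa)]<\E[Y_-^2(Y_--2\kappa)]\le m(m-2\kappa)M .
\]
Let $\tilde\E$ denote expectation under the probability measure $Y_+\nu_t/M$, and let $y=\tilde\E Y>0$. Jensen's inequality gives $y(y+2\kappa)<m(m-2\kappa)$, so $m>y+2\kappa$.

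Now $\piref\propto e^Y\nu_t$, and $z\mapsto e^z/z$ is convex on $(0,\infty)$. Therefore
\[
\frac{1-\pref}{\pref}\ge\frac{\E[e^Y\ind_{Y>0}]}{e^{-m}\nu_t(S)}
=\frac{Me^m}{\nu_t(S)}\,\tilde\E\Big[\frac{e^Y}{Y}\Big]
\ge\frac my\,e^{m+y}>\frac{y+2\kappa}{y}\,e^{2y+2\kappa}.
\]
Define $u>0$ by $e^{2u}=(y+2\kappa)/y$. Then $y+\kappa=\kappa\coth u$, so the right side equals $e^{2(u+\kappa\coth u)}\ge e^{2\Lambda}$. This means $\pref<\pcrit(\alpha)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Put $V=(\psi''+\varepsilon)^{-1/2}$. If $\pi_{n-1}=\nu_t$, the Gibbs variational principle gives $\pi_n\propto\piref^\alpha\,\nu_t^\gamma\,e^{V(t)r/\beta}$. Hence $\pi_n=\nu_{t_n}$ with
\[
t_n=\gamma t_{n-1}+V(t_{n-1})/\beta .
\]
This continuous map preserves $[0,\max\{t_0,1/(\alpha\beta\sqrt\varepsilon)\}]$ and is positive there. By Lemma~\ref{lem:skew}, for $t>0$,
\[
t\frac{d}{dt}\log\big(t^\kappa V(t)\big)=\kappa-\frac{t\psi'''(t)}{2(\psi''(t)+\varepsilon)}>0 .
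\]

Suppose the map exchanges $s$ and $t$, where $0<s<t=se^{2w}$. Then $V(s)=\beta(t-\gamma s)$ and $V(t)=\beta(s-\gamma t)$, so
\[
\frac{V(s)-V(t)}{V(s)+V(t)}=\frac{1+\gamma}{1-\gamma}\cdot\frac{t-s}{t+s}=\kappa\tanh w .
\]
But $t^\kappa V(t)$ is strictly increasing, so $V(s)/V(t)<e^{2\kappa w}$, and the left side is less than $\tanh(\kappa w)$. Since $\kappa\ge1$ and $\tanh$ is concave on $[0,\infty)$, we have $\tanh(\kappa w)\le\kappa\tanh w$. This is a contradiction.

By Coppel's theorem, $t_n$ converges to a fixed point $t_\infty$, which is positive. As $r$ is bounded, $\nu_{t_n}\to\nu_{t_\infty}$ in total variation. Tilting by $e^{t_\infty(r-s)}$ does not decrease the weight of any output with $r\ge s$, and it strictly decreases all other weights. This proves the amplification.

Finally, for binary rewards with $\pref<\pcrit(\alpha)$, Theorem~\ref{thm:threshold}(2) gives $\beta$ and $\varepsilon$ with $\lambda<-1$ at $G=\infty$. The proof of Theorem~\ref{thm:iff} then gives a point of period two in $(\pref,p^*)$, which corresponds to some $t_0>0$. So the threshold cannot be lowered.
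\end{proof}

\end{document}
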